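\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{The optimal superlinear rate of distributed optimization with one vector per round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast $m$ clients and a server can minimize a strongly convex sum in dimension $d$, with condition number $\kappa$, when each client exchanges one vector per round. The optimal relative error after $k$ rounds is $(1+\sqrt{(1+mk/d)/\kappa})^{-\Theta(k)}$. This holds after an explicit transient, absent for quadratics, and until $k$ is of order $d$. Thus superlinear convergence can begin at round $d/m$, and many clients can beat both $\sqrt\kappa$ and $d$ rounds by a polynomial factor. A line search free quasi-Newton method attains the rate. The matching lower bound allows unlimited coordinate-free computation at the clients. We also prove that randomization is necessary.
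\end{abstract}

\section{Introduction}
In many learning and estimation tasks the data stay with $m\ge2$ clients, who talk only to a server and wish to
\begin{align}
\underset{x\in\R^d}{\text{minimize}}\;\;F(x):=\frac1m\sum_{i=1}^m f_i(x)+\frac\lambda2\|x\|^2.\label{prob}
\end{align}
Here $f_i$ is the convex loss of client $i$, its gradient is $L$-Lipschitz, and $\kappa:=L/\lambda\ge1$. A vector is an affordable message, while a Hessian is not.

With one vector per round, accelerated gradient descent \cite{nesterov} reaches relative error $\varepsilon$ in $O(\sqrt\kappa\ln(1/\varepsilon))$ rounds. In the standard oracle models this is optimal when the dimension is unrestricted \cite{arjevani,scaman}. Second order methods try to do better at the same cost per round. C2EDEN \cite{c2eden} collects the Hessian column by column, with a delay of $d$ rounds. Other methods send quasi-Newton updates \cite{dave}, compressed Hessians \cite{fednl} or eigenvectors \cite{shed}, and converge superlinearly near the solution. Yi and Freris \cite{yi} obtain global superlinear convergence without line search by running BFGS on the Douglas-Rachford envelope of the dual problem. The guarantee for their method, QND2R, is asymptotic. These results leave a basic question open: with one vector per round, how early can superlinear convergence begin, and how fast can it be?

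A feature of QND2R suggests where to look. Its server sends a different vector to each client and keeps the replies apart, so it observes $md$ numbers per round. QND2R pays for this by working in dimension $md$. We show that the same amount of information can reduce the relevant dimension to $d/m$, and no further. Let
\begin{align}
D:=\frac{\kappa d}{m},\qquad \Phi(k):=k\ln\left(1+\sqrt{\frac1\kappa+\frac kD}\right).\label{Phi}
\end{align}
Up to constant factors, the optimal relative error after $k$ rounds is $e^{-\Theta(\Phi(k))}$. The exponent $\Phi(k)$ is of order $k/\sqrt\kappa$ until round $d/m$, of order $k^{3/2}/\sqrt D$ from there until round $D$, and of order $k\ln(1+k/D)$ afterwards. For quadratics, a small fixed accuracy therefore takes
\[
\Theta\big(1+\min\{\sqrt\kappa,\;(\kappa d/m)^{1/3},\;d\}\big)
\]
rounds. For instance, if $\kappa=d^2$ and $m=d$, acceleration and Hessian collection both take order $d$ rounds, whereas the optimum is $d^{2/3}$. No similarity between the losses is assumed.

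Our method uses known ingredients: Hessian sketching \cite{pilanci,flecs,fedns}, the averaging of random Hessian estimates \cite{na}, and the cancellation of independent errors across clients \cite{he}. To our knowledge, the rate (\ref{Phi}) and its optimality are new. The main difficulty is the lower bound, which needs a hard instance whose dimension is only proportional to the total number of queries. Recent randomized lower bounds for linear systems use larger dimensions \cite{derezinski,shamir}. For $T$ batches of $b$ queries, the closest result needs dimension of order $bT^2$ \cite[Lemma A.9]{novoselov}, which would lead to the exponent $1/4$ in place of $1/3$. The bound of \cite{braverman} has linear dimension, but it concerns sequential queries with $\kappa$ of order $d^2$. We reach dimension $O(bT)$ by showing that a certain log-determinant is a submartingale.\\
\textbf{Contributions}:
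\begin{enumerate}
\item We give a line search free quasi-Newton method with error $2e^{-\Omega(\Phi(k))}$ from any starting point, after a transient that does not depend on $d$ (Theorem~\ref{upper}). Clients only evaluate gradients and function values.
\item We prove a matching lower bound for all $m$, all $\kappa$ and all $k\le d/120$ (Theorem~\ref{lower}). It allows any randomized server and unlimited coordinate-free local computation. It gives the round complexity of quadratics up to constants (Corollary~\ref{rounds}).
\item We show what the speedup requires. Methods that treat identical clients identically, such as QND2R with a symmetric initialization, cannot beat the accelerated linear rate for $d/120$ rounds (Corollary~\ref{symm}). Deterministic methods need $\Omega(\min\{\sqrt\kappa,\sqrt d\})$ rounds however large $m$ is (Theorem~\ref{det}).
\end{enumerate}

\section{Algorithm Establishment}
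Let $x^\star$ solve (\ref{prob}) and put $\Delta(x):=F(x)-F(x^\star)$. We write $\|x\|_P^2=x^\top Px$, and $\Pi_V$ for the orthogonal projector onto a subspace $V$. All implied constants are universal.

\subsection{Communication model}
An instance consists of $f_1,\dots,f_m$ and a starting point $x^0$, which the server knows. In a \emph{round}, the server sends one vector in $\R^d$ to each client, and each client returns one vector. Any finite number of scalars may accompany these vectors. At the end the server outputs $\hat x$, whose \emph{relative error} is $\Delta(\hat x)/\Delta(x^0)$.

The server may follow any randomized rule. Clients have unlimited computing power, memory and private randomness. Some restriction on them is necessary, since one real number can encode $f_i$. We require that they be \emph{coordinate-free}, in the following sense. Consider the conditional law of a reply, given $f_i$ and the client's message history. Let $O$ be orthogonal, replace $f_i$ by $f_i(O^\top\cdot)$, and multiply every vector in the history by $O$. Then the law of the reply changes only in that its vector is multiplied by $O$.

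This covers gradients, proximal steps such as those of QND2R and ADMM, local Newton steps, any number of local gradient steps, and Hessian eigenvectors with ties broken uniformly at random. It also covers Hessian columns, because the server may send coordinate vectors. We call any method in this model a \emph{protocol}.

\subsection{A metric from client-specific secant pairs}
The method works in stages. A stage starts at a point $x$ with a parameter $\theta>0$. It seeks a metric $P$ in which $F$ has condition number at most $1+\theta$. Define
\begin{align}
\omega(\theta)&=\frac{\theta^2}{1+\theta},& p&=\left\lceil \frac{2^{14}D}{\omega(\theta)}\right\rceil,\notag\\
\eta&=\frac{\theta}{8(1+\theta)},&\tau&=\frac{\theta\lambda}{8}.\label{par}
\end{align}
The server draws independent uniform unit vectors $u_{ij}$ for $i\le m$ and $j\le p$. In round $j$ it asks client $i$ for the gradient at $x+hu_{ij}$, where $h=\|\nabla F(x)\|/(d(L+\lambda))$. It then forms
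\begin{subequations}\label{metric}
\begin{align}
z_{ij}&=\big(\nabla f_i(x+hu_{ij})-\nabla f_i(x)\big)/h,\\
B&=\lambda I+\frac{d}{2mp}\sum_{i,j}\big(z_{ij}u_{ij}^\top+u_{ij}z_{ij}^\top\big),\\
P&=(B+3\tau I)/(1-\eta).
\end{align}
\end{subequations}
When $p\ll d$, no local Hessian is learned. Nevertheless, the $mp$ secant pairs resolve the \emph{average} Hessian down to curvature of order $Ld/(mp)$.

The server handles the remaining ill-conditioning by Nesterov's scheme in the metric $P$. With $a=(1+\theta)^{-1/2}$ and $x_0=v_0=x$, it iterates
\begin{subequations}\label{acc}
\begin{align}
y_t&=(x_t+av_t)/(1+a),\label{acc1}\\
x_{t+1}&=y_t-P^{-1}\nabla F(y_t),\label{acc2}\\
v_{t+1}&=x_t+(x_{t+1}-x_t)/a.\label{acc3}
\end{align}
\end{subequations}
A stage with $s$ such steps takes at most $p+s+2$ rounds and never increases $F$ (Alg.~1).

\begin{algorithm}[t]
\caption{$\mathrm{Stage}(x,\theta,s)$ (server view)}
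\begin{algorithmic}[1]
\State collect $f_i(x),\nabla f_i(x)$; if $\nabla F(x)=0$, \textbf{return} $x$
\For{$j=1,\dots,p$}
\State send $x+hu_{ij}$ to client $i$ and receive its gradient
\EndFor
\State form $P$ by (\ref{metric}); if $P\not\succ0$, \textbf{return} $x$
\State take $s$ steps of (\ref{acc}), one per round
\State collect $f_i(x_s)$; \textbf{return} the better of $x$ and $x_s$
\end{algorithmic}
\end{algorithm}

\subsection{Stage selection}
Given an integer budget $r$, the best metric that $r$ rounds of probing can provide has the parameter $\bar\theta$ defined by $\omega(\bar\theta)=2^{14}D/r$. Far from $x^\star$ this metric may be useless, because the Hessian changes as the iterates move. Alg.~2 therefore decreases $\theta$ gradually. Each stage brings $x$ close enough to $x^\star$ for the next metric to be valid. The server needs $\lambda$ and $L$, but not the Lipschitz constant of the Hessians.

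\begin{algorithm}[t]
\caption{Quasi-Newton with client-specific probes}
\textbf{input}: $x^0$, budget $r$
\begin{algorithmic}[1]
\State $x\gets\mathrm{Stage}(x^0,\kappa,r)$, with $P=(L+\lambda)I$ and no probing
\State $\theta\gets r^2$
\While{$\theta>\bar\theta$}
\State $x\gets\mathrm{Stage}(x,\theta,\lceil6\sqrt{1+\theta}\,\rceil)$; \ $\theta\gets\omega(\theta)/4$
\EndWhile
\State \textbf{return} $\hat x=\mathrm{Stage}(x,\bar\theta,r)$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
We use the assumptions of \cite{yi}, without strong convexity of the individual losses.
\begin{assumption}\label{a1}
Each $f_i$ is twice differentiable, and $0\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, where $L\ge\lambda>0$.
\end{assumption}
\begin{assumption}\label{a2}
For all $i,x,y$, we have $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|$.
\end{assumption}
Put $R(x):=\sqrt{2\Delta(x)/\lambda}$, so that $\|x-x^\star\|\le R(x)$. The quantity $\Gamma(x):=MR(x)/\lambda$ measures how far the problem is from quadratic. We first recall the potential argument for Nesterov's scheme, in a form that we use twice.

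\begin{property}\label{pot}
Let $P\succ0$ and $a\in(0,1)$. Let $y_t,v_{t+1}$ obey (\ref{acc1}) and (\ref{acc3}), and let $x_{t+1}=y_t-P^{-1}g$. Suppose that a number $\phi$ satisfies
\begin{align*}
F(x_{t+1})&\le\phi-\tfrac12\|g\|_{P^{-1}}^2,\\
F(x_t)&\ge\phi+g^\top(x_t-y_t),\\
F(x^\star)&\ge\phi+g^\top(x^\star-y_t)+\tfrac{a^2}2\|y_t-x^\star\|_P^2.
\end{align*}
Then $\Psi_t:=\Delta(x_t)+\frac{a^2}2\|v_t-x^\star\|_P^2$ obeys $\Psi_{t+1}\le(1-a)\Psi_t$.
\end{property}
\begin{proof}
Since $a(v_t-y_t)=y_t-x_t$, we have $v_{t+1}=(1-a)v_t+ay_t-P^{-1}g/a$. Expanding the square and using its convexity gives
\begin{align*}
\tfrac{a^2}2\|v_{t+1}-x^\star\|_P^2\le{}&(1-a)\tfrac{a^2}2\|v_t-x^\star\|_P^2+\tfrac12\|g\|_{P^{-1}}^2\\
&+a\big[\tfrac{a^2}2\|y_t-x^\star\|_P^2+g^\top(x^\star-y_t)\big]\\
&+(1-a)g^\top(x_t-y_t).
\end{align*}
The last two lines sum to at most $aF(x^\star)+(1-a)F(x_t)-\phi$. Adding the first hypothesis proves the claim.
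\end{proof}

\begin{lemma}\label{local}
Suppose that
\begin{align}
\tfrac\lambda8I\preceq a^2P\preceq\nabla^2F(y)\preceq P\quad\text{if }\|y-x^\star\|\le4R(x).\label{good}
\end{align}
Then (\ref{acc}) gives $\Delta(x_s)\le2(1-a)^s\Delta(x)$ for all $s$.
\end{lemma}
\begin{proof}
The ellipsoid $\mathcal E=\{y:a^2\|y-x^\star\|_P^2\le4\Delta(x)\}$ lies in the ball of (\ref{good}). So does $x$, and hence $\frac{a^2}{2}\|x-x^\star\|_P^2\le\Delta(x)$. Thus $x_0\in\mathcal E$ and $\Psi_0\le2\Delta(x)$.

Assume that $x_t\in\mathcal E$ and $\Psi_t\le2\Delta(x)$. Then $v_t\in\mathcal E$, so $y_t\in\mathcal E$. We have $\nabla F(y_t)=A(y_t-x^\star)$ for an averaged Hessian $0\preceq A\preceq P$. Therefore $\|x_{t+1}-x^\star\|_P\le\|y_t-x^\star\|_P$ and $x_{t+1}\in\mathcal E$. By (\ref{good}), Property~\ref{pot} applies with $\phi=F(y_t)$ and $g=\nabla F(y_t)$. Induction completes the proof.
\end{proof}

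The next lemma is where the number of clients enters. Convexity bounds the variance of a probe by the curvature that it measures, and that bound can be averaged over dissimilar clients.

\begin{lemma}\label{conc}
Let $0\preceq H_i\preceq LI$, $H=\frac1m\sum_iH_i$, and
\[
\widehat H=\frac d{2mp}\sum_{i,j}\big(H_iu_{ij}u_{ij}^\top+u_{ij}u_{ij}^\top H_i\big).
\]
With the parameters (\ref{par}), $\pm(\widehat H-H)\preceq\eta H+\tau I$ holds with probability at least $1-e^{-2d}$.
\end{lemma}
\begin{proof}
Let $S=\eta H+\tau I$ and $\nu=L/(\eta\tau)=64\kappa/\omega(\theta)$. Fix $v$ with $v^\top Sv=1$, and let $A_i$ be the symmetric part of $H_ivv^\top$. Then
\[
v^\top(\widehat H-H)v=\frac1{mp}\sum_{i,j}\big(d\,u_{ij}^\top A_iu_{ij}-\operatorname{tr}A_i\big).
\]
Since $\|v\|^2\le1/\tau$, we have $\|A_i\|\le\nu$ and
\[
\|A_i\|_F^2\le\|H_iv\|^2\|v\|^2\le (L/\tau)\,v^\top H_iv.
\]
As $v^\top Hv\le1/\eta$, it follows that $\frac1m\sum_i\|A_i\|_F^2\le\nu$.

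For a standard Gaussian vector $\xi$ with direction $u$, we have $d\,u^\top A_iu=\E[\xi^\top A_i\xi\mid u]$. Use Jensen's inequality and the bound $e^{-s}(1-2s)^{-1/2}\le e^{2s^2}$, valid for $|s|\le1/4$. For $t=\pm1/(8\nu)$ they give
\[
\E\exp\big(t(d\,u^\top A_iu-\operatorname{tr}A_i)\big)\le\exp\big(2t^2\|A_i\|_F^2\big).
\]
By Chernoff's bound, $|v^\top(\widehat H-H)v|>1/2$ has probability at most $2e^{-mp/(32\nu)}\le2e^{-8d}$.

The unit sphere has a $1/4$-net of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net \cite[Ch.~4]{vershynin}. Hence $\|S^{-1/2}(\widehat H-H)S^{-1/2}\|\le1$, except with probability $2\cdot9^de^{-8d}\le e^{-2d}$.
\end{proof}

\begin{lemma}\label{stage}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\Gamma(x)\le\theta/50$, then the matrix $P$ of (\ref{metric}) satisfies (\ref{good}) with probability at least $1-e^{-2d}$.
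\end{lemma}
\begin{proof}
Write $R=R(x)$ and apply Lemma~\ref{conc} to $H_i=\nabla^2f_i(x)$. Since $h\le R/d$ and $\|z_{ij}-H_iu_{ij}\|\le Mh/2$, we have $\|B-\lambda I-\widehat H\|\le MR/2$. Let $A=\nabla^2F(y)$, where $\|y-x^\star\|\le4R$. Then $\|A-\lambda I-H\|\le5MR$. Using $\eta\le1/8$ and $MR\le\theta\lambda/50$, we obtain
\[
\pm(B-A)\preceq\eta A+\big(\tau+\tfrac{49}8MR\big)I\preceq\eta A+2\tau I.
\]
Because $\tau I\preceq\theta A/8$, this gives
\[
A+\tau I\preceq P\preceq\frac{1+\eta+5\theta/8}{1-\eta}A\preceq(1+\theta)A.
\]
The last step uses $(1+\theta)(1-\eta)=1+7\theta/8$ and $\eta\le\theta/8$. Finally, $P\succeq(\lambda+\tau)I\succeq(1+\theta)\lambda I/8$.
\end{proof}

\begin{theorem}\label{upper}
There are universal constants $c_1,c_2,C_1>0$ with the following property. Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\Gamma=\Gamma(x^0)$, and let
\begin{align}
k\ge C_1\big(\ln\ln(3m)+\min\{\sqrt\Gamma,\sqrt\kappa\ln(1+\Gamma)\}\big).\label{trans}
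\end{align}
Then Alg.~2 with $r=\lfloor c_1k\rfloor$ ends within $k$ rounds, and with probability at least $1-ke^{-2d}$,
\[
\Delta(\hat x)\le2e^{-c_2\Phi(k)}\Delta(x^0).
\]
For quadratic losses the loop can be omitted, and $k\ge C_1$ suffices.
\end{theorem}
\begin{proof}
We first count rounds. Let $\theta_0,\dots,\theta_{J-1}$ be the values used in the loop. They satisfy $\theta_{j+1}\le\min\{\theta_j,\theta_j^2\}/4$ and $\theta_j>\bar\theta\ge\omega(\bar\theta)\ge1/(mr)$. Hence $J=O(\ln r+\ln\ln(3m))$, which is $O(r)$ when $r\ge\ln\ln(3m)$.

Since $\omega(\theta_{j+1})\le\omega(\theta_j)/4$ and $\omega(\theta_j)\ge\omega(\bar\theta)$, the loop spends at most $J+4r/3$ rounds on probing. Since $\sqrt{\theta_j}\le2^{-j}r$, it spends at most $7J+12r$ rounds on (\ref{acc}). Lines 1 and 6 take at most $3r+4$ rounds. The total is $O(r)$, which is at most $k$ if $c_1$ is small and $C_1$ is then taken large.

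We turn to the error. By Lemma~\ref{local}, a stage in which (\ref{good}) holds multiplies $\Delta$ by at most
\begin{align}
2(1-a)^s\le2\big(1+\omega(\theta)^{-1/2}\big)^{-s}.\label{contr}
\end{align}
Here we used $1/(1-a)=(1+\theta+\sqrt{1+\theta})/\theta$. In line 1, (\ref{good}) always holds, and the factor is at most $2(1+\kappa^{-1/2})^{-r}\le2e^{-r/(2\sqrt\kappa)}$. For large $C_1$, (\ref{trans}) implies $r^2\ge50\Gamma$ or $r\ge9+4\sqrt\kappa\ln(1+\Gamma)$. In both cases $\Gamma(x)\le r^2/50$ after line 1.

The loop preserves the inequality $\Gamma(x)\le\theta/50$. Indeed, outside an event of conditional probability $e^{-2d}$, Lemma~\ref{stage} gives (\ref{good}). As $s-2\ge4/a$, the stage then multiplies $\Delta$ by at most
\[
2e^{-4}(1-a)^2\le\frac{(1-a^2)^2}{16}=\Big(\frac{\omega(\theta)}{4\theta}\Big)^2.
\]
So $\Gamma(x)$ decreases by at least the same factor as $\theta$.

On leaving the loop we have $\Gamma(x)\le\bar\theta/50$. For quadratics this holds without the loop. Lemma~\ref{stage} therefore applies to line 6 as well. There are at most $k$ stages, so the total failure probability is at most $ke^{-2d}$. Applying (\ref{contr}) to line 1 or to line 6, whichever is better, yields
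\[
\frac{\Delta(\hat x)}{\Delta(x^0)}\le2\Big(1+\max\big\{\kappa^{-1/2},\,2^{-7}\sqrt{r/D}\big\}\Big)^{-r}.
\]
The claim follows from $r\ge c_1k/2$ and $\ln(1+ct)\ge c\ln(1+t)$ for $c\in[0,1]$.
\end{proof}

The gain over $\sqrt\kappa$ is not confined to nearly quadratic problems. To see this, we place Alg.~2 inside an accelerated proximal point method, as in \cite{catalyst,frostig}.

\begin{corollary}\label{global}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose that the server knows a bound $\Gamma\ge\max\{1,\Gamma(x^0)\}$. Then relative error $\varepsilon\le1/2$ can be reached in
\[
k=O\Big(\big(\Gamma^{1/3}+(\Gamma D)^{1/5}+D^{1/3}\big)\ln(m\Gamma)\ln\tfrac1\varepsilon\Big)
\]
rounds, with probability at least $1-ke^{-2d}$.
\end{corollary}
\begin{proof}
Set $\theta=\max\{1,\min\{\Gamma^{2/3},\Gamma^{6/5}D^{-4/5}\}\}$, $\sigma=\theta\lambda$, $P=\sigma I$, $a=(1+\theta)^{-1/2}$ and $\delta=a/32$. Run (\ref{acc}) from $x^0$, replacing (\ref{acc2}) as follows. Start Alg.~2 at $x_t$, and let $x_{t+1}$ minimize $F_t:=F+\frac\sigma2\|\cdot-y_t\|^2$ to relative error $\delta^2$.

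Let $\tilde x$ be the exact minimizer of $F_t$. Then $\phi=F_t(\tilde x)$ and $g=\sigma(y_t-\tilde x)$ are the value and gradient at $y_t$ of the Moreau envelope of $F$. This envelope is $a^2\sigma$-strongly convex and lies below $F$. So Property~\ref{pot} would apply if $x_{t+1}=\tilde x$.

Since $a^2\sigma\le\lambda$, we have $\Psi_0\le2\Delta(x^0)$ and $\frac\sigma2\|x_t-y_t\|^2\le2\Psi_t$. Thus $F_t(x_t)-F(x^\star)\le3\Psi_t$. It follows that $\frac\sigma2\|\tilde x-y_t\|^2\le3\Psi_t$ and
\[
\tfrac\sigma2\|x_{t+1}-\tilde x\|^2\le F_t(x_{t+1})-F_t(\tilde x)\le3\delta^2\Psi_t.
\]
Using $x_{t+1}$ in place of $\tilde x$ therefore adds at most $(6\delta+3\delta^2)\Psi_t$ to the first term of $\Psi_{t+1}$, and at most $(2\sqrt3\delta+3\delta^2)\Psi_t$ to the second. Hence $\Psi_{t+1}\le(1-a/2)\Psi_t$, and $O(\sqrt\theta\ln(1/\varepsilon))$ steps suffice.

Each $F_t$ has the form (\ref{prob}), with $\lambda+\sigma$ in place of $\lambda$ and a known affine term added. We raise $L$ to $\lambda+\sigma$ if necessary. The initial gap is at most $6\Delta(x^0)$, so the parameter $\Gamma$ of this subproblem is $O(\Gamma\theta^{-3/2})$. By Theorem~\ref{upper}, it takes $O((1+\Gamma^{1/2}\theta^{-3/4}+(D/\theta)^{1/3})\ln(m\Gamma))$ rounds. Multiplying by the number of steps and substituting $\theta$ gives the bound.
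\end{proof}
For example, $\Gamma=\kappa$ and $m=d$ give $\kappa^{2/5}$ rounds up to logarithms.

\section{Lower bounds}
All instances in this section are quadratic and satisfy Assumption~\ref{a1}. They therefore satisfy Assumption~\ref{a2} for every $M$.

The idea is to give the same random Hessian to a group of about $d/k$ clients. This group cannot reveal its Hessian in $k$ rounds, yet it contributes curvature of order $Ld/(mk)$ to $F$. We first reduce coordinate-free clients to matrix-vector products.

\begin{lemma}\label{sim}
Let a client hold $\frac{L'}2\|Qx\|^2$, where $Q$ is an orthogonal projector, and let $L'$ and the rank of $Q$ be known. Its replies can be simulated exactly in law using two simultaneous products with $Q$ per round. If the client is deterministic, its replies depend on $Q$ only through the products of $Q$ with the vectors it has received.
\end{lemma}
\begin{proof}
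Let $Z$ be spanned by the vectors in the client's history, including the vector $u$ just received, and by their images under $Q$. Then $QZ\subseteq Z$. Write $Z^\perp=Z_1\oplus Z_0$, where $Q=I$ on $Z_1$ and $Q=0$ on $Z_0$. Decompose the reply vector as $y_Z+y_1+y_0$.

Orthogonal maps of $Z_1$ and of $Z_0$ preserve the loss and the history. So, given the reply scalars and $(y_Z,\|y_1\|,\|y_0\|)$, the directions of $y_1$ and $y_0$ are independent and uniform. Moreover, any projector $Q'$ of the same rank that agrees with $Q$ on $Z$ is conjugate to $Q$ by an orthogonal map fixing $Z$ pointwise. So the scalars and $(y_Z,\|y_1\|,\|y_0\|)$ can be sampled by running the client on such a $Q'$.

The simulator requests $Qu$ and $Q\xi$, where $\xi$ is a fresh standard Gaussian vector. By induction, it then knows $Q$ on $Z$. It takes the directions of $y_1$ and $y_0$ from $Q\Pi_{Z^\perp}\xi$ and $(I-Q)\Pi_{Z^\perp}\xi$. The image of the reply is $Qy_Z+y_1$, which it also knows, so the induction continues. For a deterministic client, symmetry forces $y_1=y_0=0$, and $\xi$ is not needed.
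\end{proof}

The next lemma is the core of the argument. It limits the progress of a batch of queries to that of a constant number of power iterations, until a constant fraction of the matrix has been seen.

\begin{lemma}\label{unit}
Let $U$ be a Haar distributed $n\times n$ unitary matrix, let $e\in\mathbb C^n$ be a unit vector, and let $\mu\in(0,1)$. Suppose that a randomized algorithm makes $T$ adaptive batches of queries, each with $b$ products with $U$ and $b$ products with $U^*$, where $T(2b+1)\le n/2$. Then there is a random vector $\varphi$ such that
\begin{align}
\E\ln\|\varphi\|^2&\ge-1-4T\ln(1/\mu),\label{u1}\\
\|e-(I-\mu U)x\|^2&\ge(1-\mu^2)\|\varphi\|^2\label{u2}
\end{align}
for every vector $x$ that the algorithm multiplies by $U$.
\end{lemma}
\begin{proof}
Fix the algorithm's random seed. We reveal $U$ on a subspace $V$ that grows from $\{0\}$, one dimension per step. Given the past, $U$ maps $V^\perp$ onto $(UV)^\perp$ by a Haar distributed isometry. In a \emph{forward} step we choose a unit vector $v\in V^\perp$ and observe $w=Uv$. In a \emph{backward} step we choose a unit vector $w\in(UV)^\perp$ and observe $v=U^*w$. The observed vector is uniform on its sphere. We will take $T(2b+1)$ steps, so $N:=\dim V^\perp$ satisfies $N-1\ge n/2$ before each of them.

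\emph{The state.} Define
\[
G=\Pi_{V^\perp}(I-\mu U\Pi_V)^{-1},\quad\varphi=Ge,\quad\Theta=\mu G|_{(UV)^\perp}.
\]
The map $\Theta:(UV)^\perp\to V^\perp$ is a characteristic function of the revealed partial isometry, in the sense of \cite{nagy}. We need only two elementary facts about these objects. Given $y$, put $x=(I-\mu U\Pi_V)^{-1}y$ and $s=\|\Pi_Vx\|$. Then $x=y+\mu U\Pi_Vx$, so
\[
\|Gy\|^2=\|x\|^2-s^2\le(\|y\|+\mu s)^2-s^2\le\frac{\|y\|^2}{1-\mu^2}.
\]
Since $G$ vanishes on $(I-\mu U)V$, this proves (\ref{u2}) for all vectors in $V$. If $y\perp UV$, then $\|x\|^2=\|y\|^2+\mu^2s^2$, and therefore $\|\Theta\|\le\mu$.

A step adds $wv^*$ to $U\Pi_V$. Multiplying the observed vector by an independent uniform phase changes neither its law nor the new subspaces. We may thus take the increment to be $\zeta wv^*$ and average over $|\zeta|=1$. Let $\beta=v^*\Theta w$, so that $|\beta|<1$, and let $\Pi=I-vv^*$. The Sherman-Morrison formula gives the new state
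\begin{align}
G'=\Pi\Big(G+\frac{\zeta\,\Theta w\,v^*G}{1-\zeta\beta}\Big).\label{upd}
\end{align}

\emph{The determinant.} Use orthonormal bases of $(UV)^\perp$ and $V^\perp$ that begin with $w$ and $v$. Then
\[
\Theta=\begin{pmatrix}\beta&\Theta_{12}\\\Theta_{21}&\Theta_{22}\end{pmatrix},\qquad
\Theta'=\Theta_{22}+\frac{\zeta\,\Theta_{21}\Theta_{12}}{1-\zeta\beta}.
\]
The Schur complement formula and linearity in the first row give
\begin{align*}
(1-\zeta\beta)\det\Theta'&=\det\begin{pmatrix}1-\zeta\beta&-\zeta\Theta_{12}\\\Theta_{21}&\Theta_{22}\end{pmatrix}\\
&=\det\Theta_{22}-\zeta\det\Theta.
\end{align*}
By Jensen's formula, the mean of $\ln|s-\zeta t|$ over $\zeta$ is $\ln\max\{|s|,|t|\}$. So the mean of $\ln|\det\Theta'|$ is at least $\ln|\det\Theta|$, for both kinds of step. Initially $\Theta=\mu I$. Hence, at every step,
\begin{align}
\E\ln|\det\Theta|\ge n\ln\mu.\label{sub}
\end{align}

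\emph{One batch.} First take $b$ backward steps, so that $UV$ contains the vectors to be multiplied by $U^*$. Redundant queries are replaced by arbitrary steps. In each step, (\ref{upd}) shows that $\varphi'$ is holomorphic in $\zeta$ on the closed unit disc, with value $\Pi\varphi$ at $\zeta=0$. Since $\ln\|\varphi'\|$ is subharmonic, conditionally on the past we have
\begin{align}
\E\ln\|\varphi'\|^2\ge\E\ln\|\Pi\varphi\|^2=\ln\|\varphi\|^2-\tfrac1{N-1}.\label{back}
\end{align}
The equality holds because $\|\Pi\varphi\|^2/\|\varphi\|^2$ has the $\mathrm{Beta}(N-1,1)$ law.

Next choose a $(b+1)$-dimensional subspace of $V^\perp$ that contains $\varphi$ and the projections of the vectors to be multiplied by $U$. Take forward steps along an orthonormal basis of this subspace that \emph{ends} with $\varphi/\|\varphi\|$. In the first $b$ steps $v^*\varphi=0$, so $\varphi$ does not change. In the last step,
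\[
\|\varphi'\|=\|\varphi\|\,\|\Pi\Theta w\|/|1-\zeta\beta|,
\]
and the logarithm of the denominator has mean zero.

Let $\sigma_1,\dots,\sigma_{N-1}$ be the singular values of $\Pi\Theta$, viewed as a map into $V^\perp\cap v^\perp$. The deleted row of $\Theta$ has norm at most one, so $\prod_j\sigma_j\ge|\det\Theta|$. In a basis of right singular vectors,
\[
\|\Pi\Theta w\|^2=(1-|w_N|^2)\sum_{j<N}\pi_j\sigma_j^2,\qquad\pi_j=\frac{|w_j|^2}{1-|w_N|^2}.
\]
The weights $\pi_j$ sum to one, and each has mean $1/(N-1)$. By concavity of the logarithm, conditionally on the past,
\begin{align}
\E\ln\|\varphi'\|^2\ge\ln\|\varphi\|^2+\frac{2\ln|\det\Theta|-1}{N-1}.\label{fwd}
\end{align}

Initially $\varphi=e$. By (\ref{sub})--(\ref{fwd}), $\varphi$ stays nonzero almost surely, and each batch lowers $\E\ln\|\varphi\|^2$ by at most $2(b+1)/n+4\ln(1/\mu)$. Summing over the batches proves (\ref{u1}).
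\end{proof}

\begin{theorem}\label{lower}
There is a universal constant $C_2$ with the following property. Let $m\ge2$, $\kappa\ge1$ and $1\le k\le d/120$. For every $k$-round protocol there is a quadratic instance on which, with probability at least $3/4$,
\[
\Delta(\hat x)\ge e^{-C_2(1+\Phi(k))}\Delta(x^0)>0.
\]
\end{theorem}
\begin{proof}
\emph{The losses.} Put
\[
g=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac d{120k}\Big\rfloor\Big\},\qquad\theta=\min\Big\{\frac{\kappa g}m,\,k^2\Big\},
\]
and $L'=\theta\lambda m/g\le L$. Define $\rho\in(0,1)$ by $(1-\rho)^2=2\rho/\theta$, and let $\alpha=\lambda/(1-\rho)^2$. From $\theta\le k^2$ and $\rho^{-1/2}=\rho^{1/2}+\sqrt{2/\theta}$ we get
\begin{align}
1-\rho\ge\tfrac1{k+1},\qquad\ln(1/\rho)\le2\ln\big(1+\sqrt{2/\theta}\big).\label{rho}
\end{align}

Let $n=\lfloor d/4\rfloor$, and identify $4n$ real coordinates with pairs $x=(x_1,x_2)\in\mathbb C^n\times\mathbb C^n$. The other coordinates appear only in the regularizer and are zero in $x^0$. They can only increase $\Delta(\hat x)$, so we omit them. Let $U$ and $e$ be as in Lemma~\ref{unit}. We give $g$ \emph{hidden} clients the loss $\frac{L'}4\|x_2-Ux_1\|^2$. It equals $\frac{L'}2\|Qx\|^2$ for the projector
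\[
Qx=\tfrac12(x_1-U^*x_2,\;x_2-Ux_1).
\]
Another $g$ clients get the loss
\[
\tfrac{L'}4\|x_1-x_2\|^2-\tfrac{m\alpha}g\operatorname{Re}\,e^*(x_1-\rho x_2),
\]
which does not depend on $U$. The remaining losses are zero.

Let $Wx=(x_2,Ux_1)$ and $\bar e=(e,0)$. As $W$ is unitary, $\|x-\rho Wx\|^2=(1-\rho)^2\|x\|^2+\rho\|x-Wx\|^2$. Together with $\alpha\rho=\theta\lambda/2$, this gives
\begin{align}
\Delta(x)&=\tfrac\alpha2\|\bar e-(I-\rho W)x\|^2\notag\\
&\ge\tfrac{\alpha}{2(1+\rho^2)}\|e-(I-\rho^2U)x_1\|^2.\label{gap}
\end{align}
For the inequality, add $\rho$ times the second block of the residual to the first block, and apply Cauchy-Schwarz.

\emph{The starting point.} Take $x^0=\sum_{t=0}^{k-1}\frac{k-t}{k+1}(\rho W)^t\bar e$. Its residual is $\frac1{k+1}\sum_{t=0}^k(\rho W)^t\bar e$. We have $\bar e^*W^t\bar e=0$ for odd $t$. For $t=2j>0$ it equals $e^*U^je$, which has mean zero because $U$ and $\zeta U$ have the same law. Therefore
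\begin{align}
\E\ln\Delta(x^0)\le\ln\E\Delta(x^0)\le\ln\frac{\alpha}{2(k+1)}.\label{start}
\end{align}

\emph{The reduction.} A product with $Q$ costs one product with $U$ and one with $U^*$. Consider an algorithm with $b=2g$ and $T=2k+1$. It computes $x^0$ in $k$ batches. It simulates the protocol in $k$ more batches, by Lemma~\ref{sim}. In the last batch it multiplies $x_1^0$ and $\hat x_1$ by $U$. Since $T(2b+1)\le15kg\le n/2$, Lemma~\ref{unit} applies with $\mu=\rho^2$. By (\ref{u2}), (\ref{rho}) and (\ref{gap}),
\[
\Delta_{\min}:=\min\{\Delta(x^0),\Delta(\hat x)\}\ge\frac{\alpha\|\varphi\|^2}{2(k+1)}.
\]
The variable $Y=\ln(\Delta(x^0)/\Delta_{\min})$ is nonnegative. By (\ref{u1}), (\ref{rho}) and (\ref{start}),
\begin{align}
\E Y\le1+8T\ln(1/\rho)\le1+48k\ln\big(1+\sqrt{2/\theta}\big).\label{EY}
\end{align}
Our choice of $g$ gives $1/\theta\le\max\{k^{-2},240(1/\kappa+k/D)\}$. Hence $\E Y=O(1+\Phi(k))$. By Markov's inequality, $Y\le4\E Y$ with probability at least $3/4$, jointly over $U$ and the protocol. Some fixed $U$ then has the stated property.
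\end{proof}

Theorems~\ref{upper} and~\ref{lower} identify the optimal rate for all $k$ between the threshold (\ref{trans}) and $d/120$. For quadratics they settle the round complexity. Let $K(\varepsilon)$ be the least number of rounds in which some protocol reaches relative error $\varepsilon$, with probability at least $1/2$, on every quadratic instance.

\begin{corollary}\label{rounds}
Let $\ell=\ln(1/\varepsilon)$ exceed a universal constant. Then
\[
K(\varepsilon)=\begin{cases}\Theta\big(\min\{d,\ \sqrt\kappa\,\ell,\ D^{1/3}\ell^{2/3}\}\big),&\ell\le D,\\[2pt]
\Theta\big(1+\min\{d,\ \ell/\ln(1+\ell/D)\}\big),&\ell>D.\end{cases}
\]
\end{corollary}
\begin{proof}
Let $k_\ell>0$ solve $\Phi(k_\ell)=\ell$. The ratio $\Phi(k)/k$ is nondecreasing, and $d+1$ gradients determine the minimizer of a quadratic. The two theorems therefore give $K(\varepsilon)=\Theta(1+\min\{d,k_\ell\})$. Now $\Phi(k)$ is within constant factors of $\max\{k/\sqrt\kappa,\,k\ln(1+\sqrt{k/D})\}$. The first term reaches $\ell$ at $k=\sqrt\kappa\,\ell$. The second does so at $k=\Theta(D^{1/3}\ell^{2/3})$ if $\ell\le D$, and at $k=\Theta(\ell/\ln(1+\ell/D))=O(\ell)$ otherwise.
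\end{proof}

Call a protocol \emph{symmetric} if clients with the same loss always exchange the same messages with the server. Any method that broadcasts its queries to clients running one deterministic rule is symmetric. So is QND2R, when its initial dual variables are equal across clients and its initial matrix is a multiple of the identity.

\begin{corollary}\label{symm}
For symmetric protocols, Theorem~\ref{lower} holds with $k/\sqrt\kappa$ in place of $\Phi(k)$, for every $m\ge2$.
\end{corollary}
\begin{proof}
Only one hidden client has to be simulated. We may thus take $g=\lfloor m/2\rfloor$ and $b=2$. Then $1/\theta\le\max\{k^{-2},3/\kappa\}$ in (\ref{EY}).
\end{proof}

Breaking the symmetry by a deterministic rule is not enough either. For $\kappa=d$ and $m=d^2$, Alg.~2 halves the error of a quadratic in $O(1)$ rounds. The next theorem shows that deterministic protocols need $\Omega(\sqrt d)$ rounds. Its proof adapts the classical chain construction \cite{nesterov,arjevani}, with a different chain for each client.

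\begin{theorem}\label{det}
Let $m\ge2$, $k\ge1$, $d\ge32k(k+1)$ and $\kappa>192(2k+1)^2$. Every deterministic $k$-round protocol has relative error above $1/2$ on some quadratic instance.
\end{theorem}
\begin{proof}
Let $x^0=0$ and $g=\lfloor m/2\rfloor$. Use coordinate blocks $x_{[0]},\dots,x_{[2k]}$ and one spare block, all of dimension $q=16k$. Fix a unit vector $v_0\in\R^q$. We give $g$ clients the loss
\[
\tfrac L4\textstyle\sum_{t=1}^k\|x_{[2t-1]}-x_{[2t]}\|^2-\tfrac mg\,v_0^\top x_{[0]}.
\]
Another $g$ hidden clients get $\frac L2\|Q_ix\|^2$, where the projectors $Q_i$ have rank $k+1$ and are built during the run. Any remaining loss is zero. Initially all hidden clients are \emph{active}, and $a_{i,0}=v_0$.

In round $t$, let $S_{i,t}\subset\R^q$ be spanned by blocks $2t-1$ and $2t$ of the vectors sent to client $i$ in rounds $1,\dots,t$. Its dimension is at most $2k$. For a uniform unit vector $v$, the variable $\|\Pi_{S_{i,t}}v\|^2$ has mean at most $1/8$ and variance at most $4k/q^2=1/(64k)$. By Chebyshev's inequality and averaging, some unit vector $v_t$ has $\|\Pi_{S_{i,t}}v_t\|^2\le1/2$ for all but at most $g/(2k)$ hidden clients. The exceptions become inactive for good.

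For each active client, scale the projection of $v_t$ onto $S_{i,t}^\perp$ to get $a_{i,t}$ with $a_{i,t}^\top v_t=1$ and $\|a_{i,t}\|^2\le2$. Define $c_{i,t}\in\R^d$ by
\[
c_{i,t}^\top x=a_{i,t-1}^\top x_{[2t-2]}-a_{i,t}^\top x_{[2t-1]}.
\]
At least $g/2\ge m/6$ clients stay active to the end. For these, also define $c_{i,k+1}^\top x=a_{i,k}^\top x_{[2k]}$. The vectors $c_{i,t}$ of one client are mutually orthogonal, and $c_{i,t}$ is orthogonal to every vector sent to that client before round $t$.

In round $t$, we declare that $Q_i$ projects the received vector onto the span of those $c_{i,s}$, $s\le t$, that are defined. By Lemma~\ref{sim}, this fixes the replies. Two instances are consistent with all of them. In instance I, the range of $Q_i$ is spanned by the defined $c_{i,t}$ with $t\le k$. In instance II, we also include $c_{i,k+1}$ when it is defined. In both, we raise the rank to $k+1$ by adding vectors of the spare block that are orthogonal to everything sent to client $i$. The output $\hat x$ is the same for both instances. Put $\gamma=v_0^\top\hat x_{[0]}$, and suppose that both relative errors are at most $1/2$.

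In instance I, the vector with blocks $(v_0,v_1,v_1,\dots,v_k,v_k)$ lies in the kernel of every local Hessian. Minimizing along it gives $\min F\le-1/(2\lambda(2k+1))$. Since $F(0)=0$ and $F(\hat x)\ge-\gamma$, we obtain $\gamma\ge1/(4\lambda(2k+1))$.

In instance II, each client that stays active satisfies
\[
\gamma=\sum_{t=1}^{k+1}c_{i,t}^\top\hat x+\sum_{t=1}^ka_{i,t}^\top(\hat x_{[2t-1]}-\hat x_{[2t]}).
\]
By Cauchy-Schwarz,
\[
\frac{\gamma^2}{2k+1}\le4\|Q_i\hat x\|^2+2\sum_{t=1}^k\|\hat x_{[2t-1]}-\hat x_{[2t]}\|^2.
\]
Summing over these clients gives $0\ge F(\hat x)\ge L\gamma^2/(48(2k+1))-\gamma$, so $\gamma\le48(2k+1)/L$. The two bounds on $\gamma$ contradict $\kappa>192(2k+1)^2$.
\end{proof}

\section{Discussions}
\emph{Computation}:\\
Theorem~\ref{upper} uses only gradients and function values, while Theorem~\ref{lower} allows exact local solves. Where the two bounds match, such solves can improve only the constants of the worst-case rate. The server stores $O(d^2+md)$ numbers, compared with $O(m^2d^2)$ for QND2R. Unlike QND2R, it needs a bound on $L$. Our constants are not optimized, and we make no claim about practical performance.\\

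\emph{Unknown horizon}:\\
One can run Alg.~2 with doubling budgets, starting each run at the previous output. Since $\Delta$ never increases, Theorem~\ref{upper} applies to the last completed run. The same rate then holds at all times past the transient, with different constants.\\

\emph{What remains open}:\\
We do not know the optimal dependence of the transient on $\Gamma$, or whether $\sqrt d$ in Theorem~\ref{det} can be replaced by $d$. Beyond order $d$ rounds the whole Hessian can be collected, and the faster local rate of \cite{c2eden} takes over. Finally, our lower bounds do not cover clients that quantize or sparsify in a shared basis, as some variants of \cite{fednl} do.

\begin{thebibliography}{99}
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' NeurIPS, 2015.
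\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' ICML, 2017.
\bibitem{c2eden} C. Liu, L. Chen, L. Luo, and J. C. S. Lui, ``Communication efficient distributed Newton method with fast convergence rates,'' KDD, 2023.
\bibitem{dave} S. Soori, K. Mishchenko, A. Mokhtari, M. M. Dehnavi, and M. G\"urb\"uzbalaban, ``DAve-QN: A distributed averaged quasi-Newton method with local superlinear convergence rate,'' AISTATS, 2020.
\bibitem{fednl} M. Safaryan, R. Islamov, X. Qian, and P. Richt\'arik, ``FedNL: Making Newton-type methods applicable to federated learning,'' ICML, 2022.
\bibitem{shed} N. Dal Fabbro, S. Dey, M. Rossi, and L. Schenato, ``SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing,'' \emph{Automatica}, 2024.
\bibitem{yi} D. Yi and N. M. Freris, ``Communication efficient quasi-Newton distributed optimization based on the Douglas-Rachford envelope,'' arXiv:2409.04049, 2024.
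\bibitem{pilanci} M. Pilanci and M. J. Wainwright, ``Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{flecs} A. Agafonov, D. Kamzolov, R. Tappenden, A. Gasnikov, and M. Tak\'a\v{c}, ``FLECS: A federated learning second-order framework via compression and sketching,'' arXiv:2206.02009, 2022.
\bibitem{fedns} J. Li et al., ``FedNS: A fast sketching Newton-type algorithm for federated learning,'' arXiv:2401.02734, 2024.
\bibitem{na} S. Na, M. Derezi\'nski, and M. W. Mahoney, ``Hessian averaging in stochastic Newton methods achieves superlinear convergence,'' \emph{Math. Program.}, 2023.
\bibitem{he} Y. He, X. Huang, and K. Yuan, ``Unbiased compression saves communication in distributed optimization: When and how much?'' NeurIPS, 2023.
\bibitem{derezinski} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' COLT, 2026.
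\bibitem{shamir} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
\bibitem{novoselov} K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, ``The minimax complexity of federated optimization under interpolation: The role of oracle models,'' arXiv:2610.38354, 2026.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' COLT, 2020.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{catalyst} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' NeurIPS, 2015.
\bibitem{frostig} R. Frostig, R. Ge, S. Kakade, and A. Sidford, ``Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization,'' ICML, 2015.
\bibitem{nagy} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
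\end{thebibliography}
\end{document}
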